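# Merging of Opinions under Erroneous Likelihoods in Finite and Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Posteriors from two equivalent priors are known to merge in variation distance if the likelihood is correct. They also merge if the ratio of the priors is bounded and smooth and the posterior concentrates. We study what happens when neither correctness nor smoothness is assumed, the parameter being drawn from one of the priors. A consistent non-atomic prior merges with all priors at finite density ratio separation exactly when its mean posteriors are uniformly absolutely continuous with respect to it. For random samples from a closed convex family of densities, with the likelihood raised to a positive power $\alpha\neq1$, all equivalent priors merge if and only if the family is finite dimensional. Among updating rules built from smooth separable Bregman scores, only Bayes Rule has this property on the smooth positive densities on an interval. For a bounded signal in white noise, analysed with a bounded invertible noise covariance, it holds if and only if the assumed and true noise laws are equivalent. For Gaussian priors in linear models we give an exact spectral criterion. Brownian motion in white noise fails it at every $\alpha\ne1$, whereas the Dirichlet process merges at every $\alpha$.

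## 1 Introduction

Let $F$ and $G$ be two priors, and let $F_n$ and $G_n$ be the posteriors obtained by multiplying each by the same observed likelihood. Following Smith [22] we call $F$ the *functioning prior* and $G$ the *genuine prior*. We ask when the variation distance $d_V(F_n,G_n)=\int|dF_n-dG_n|$ tends to zero, so that the two analyses come to agree on every bounded decision problem.

There are two general answers. Doob [8] and Blackwell and Dubins [5] show that in an identifiable model equivalent priors merge for almost every parameter value. They need no smoothness and no restriction on dimension, but their martingale argument needs the exact likelihood. Smith [22], and later Smith and Rigat [23], allow any observed likelihood, valid or not. In return $\log dG/dF$ must be bounded and locally smooth, and $F_n$ must concentrate.

Smith ends by asking whether robustness under erroneous likelihoods extends to non-parametric inference. He expects Gaussian process priors to behave well and priors on discrete distributions to behave badly. The difficulty is that in infinite dimensions smoothness is no longer a mild condition: even a shift of Brownian motion usually gives a discontinuous density ratio. So we need to know whether the theorem of Blackwell and Dubins itself survives an error in the likelihood. The question also arises whenever the likelihood is deliberately raised to a power or replaced by a loss [3], [4], [11], [12]. Existing theory for such posteriors gives concentration [3], [15], [16], or normal limits in finite dimensions for continuous prior densities [17]. Neither settles it.

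We consider errors of the mildest kind, where the working likelihood still points to the right parameter, and find that the answer depends on dimension.

* On a closed convex family of densities, power posteriors with $\alpha\neq1$ merge for all equivalent priors exactly when the family is finite dimensional. No regularity is assumed (Theorem 10).
* For a regular working likelihood, merging fails for some prior if the information identity is everywhere violated by an infinite Hilbert–Schmidt amount (Theorem 8). This singles out Bayes Rule among separable Bregman rules (Theorem 11). In white noise the condition is exact (Theorem 12).
* For an arbitrary bounded parameter set in white noise and $\alpha>1$, close priors give close posteriors on average, uniformly in $n$, exactly when the set is doubling (Theorem 13).
* For this form of merging Smith's expectation is reversed. There is a prior $G$ arbitrarily close to Wiener measure $F$ such that, in white noise, $d_V(F_n,G_n)\to d_V(F,G)$ almost surely for every $\alpha\neq1$ (Theorem 15). The Dirichlet process merges for every $\alpha$ (Theorem 16).

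To our knowledge these results are new. They differ from the fragility results of [10], [13] and [19], which already occur under the exact likelihood. Every failure below disappears when the likelihood is exact. The nearest analogue is in analysis, where the Lebesgue density theorem fails for some Gaussian measures [20] and holds for those with rapidly decaying eigenvalues [24].

Section 2 gives a general criterion. Sections 3 and 4 treat finite and infinite dimensional models, and Section 5 treats particular priors. The longer proofs are in the Appendix.

## 2 Density ratio balls and mean posteriors

Let $(\Theta,d)$ be a Borel subset of a complete separable metric space. The data $x_n$ have law $P_\theta=P_\theta^n$. The analyst uses a *working likelihood* $L_n(\phi)\ge0$, jointly measurable in $(\phi,x_n)$, and sets $F_n(d\phi)\propto L_n(\phi)F(d\phi)$. The symbols $P$ and $E$ refer to $\theta\sim F$ and $x_n\sim P_\theta$, and $Fu=\int u\,dF$. We put $d_V=2$ if a posterior cannot be normalised; this never happens in our counterexamples.

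The density ratio separation $d^L(F,G)$ is the essential oscillation of $\log dG/dF$. If $G\propto rF$ then for every $c>0$

$$d_V(F_n,G_n)=\frac{F_n|r-F_nr|}{F_nr}\le \frac2c\,F_n|r-c|. \tag{1}$$

The inequality follows by comparing both posteriors with $rF_n/c$.

**Definition 1** *The prior $F$ is* merging *if $E\,d_V(F_n,G_n)\to0$ for every $G$ with $d^L(F,G)<\infty$. The model is* stable *if $\sup_nE\,d_V(F_n,G_n)\to0$ as $d_V(F,G)\to0$, uniformly over all pairs of priors.*

With the exact likelihood every model is stable. Indeed $E\,d_V(F_n,G_n)\le2d_V(F,G)$, because the joint laws and the laws of the data each differ by at most $d_V(F,G)$. So the ratio which diverges in [13] is bounded on average.

**Definition 2** *The* mean posterior *is $\bar F_n(A)=E\,F_n(A)$. We call $F$*

* consistent *if $E\,F_n\{\phi:d(\phi,\theta)>\varepsilon\}\to0$ for all $\varepsilon>0$;*
* weakly calibrated *if $\sup_n\bar F_n(A)\to0$ as $F(A)\to0$;*
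* trapped *if $F(A_j)\to0$ and $\bar F_{n_j}(A_j)\to1$ for some sets $A_j$ and indices $n_j$.*

With the exact likelihood $\bar F_n=F$. Identities of this kind are used to validate likelihoods and algorithms [18], [6]. Weak calibration is the part of the identity that merging needs.

**Theorem 3** *Suppose that $F_n$ is almost surely defined.*

*(a) If $F$ is consistent and weakly calibrated then it is merging. If every prior on $\Theta$ has these two properties then $E\,d_V(F_n,G_n)\to0$ for all equivalent $F,G$.*

*(b) If $F$ is non-atomic and merging then it is weakly calibrated.*

*(c) If $F$ is non-atomic and trapped then the model is not stable. Moreover, for each $\varepsilon\in(0,1)$ there is a $G$ with $dG/dF=1\pm\varepsilon$ such that $d_V(F_n,G_n)\to\varepsilon=d_V(F,G)$ in probability along a subsequence.*

**Proof.** (a) Let $r$ be measurable with $|r|\le1$. Choose a Lipschitz $u$ with $|u|\le1$ and $F|r-u|$ small. Then

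$$E\,F_n|r-r(\theta)|\le\bar F_n|r-u|+E\,F_n|u-u(\theta)|+F|u-r|.$$

The first term is uniformly small by weak calibration, and the second tends to zero by consistency. So the left side tends to zero. By (1) with $c=r(\theta)$, $F$ merges with every equivalent prior whose density with respect to $F$ is bounded. For general equivalent $F,G$ apply this to $H=(F+G)/2$, noting that $F\le2H$.

(b), (c) We use the gliding hump argument familiar from the Vitali–Hahn–Saks theorem. If $F$ is not weakly calibrated there are $A_j,n_j$ with $F(A_j)\to0$ and $\bar F_{n_j}(A_j)\to c>0$. If $F$ is trapped we can take $c=1$. Each $\bar F_n$ is absolutely continuous with respect to $F$. So $n_j\to\infty$, and along a subsequence $\bar F_{n_j}(\bigcup_{i>j}A_i)\to0$. Removing this union from $A_j$, we may assume the sets are disjoint.

The Rademacher functions of the non-atomic measure $F|_{A_j}$ tend to zero when integrated against any function in $L^1(F)$, in particular against $dF_{n_j}/dF$. By bounded convergence there is therefore a function $\sigma:A_j\to\{\pm1\}$ with $F(\sigma1_{A_j})=0$ and $E|F_{n_j}(\sigma1_{A_j})|\le2^{-j}$. Extend $\sigma$ to a $\pm1$ valued function on $\Theta$ with $F\sigma=0$, and let $G=(1+\varepsilon\sigma)F$. Writing $m_n=F_n\sigma$, (1) gives

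$$d_V(F_n,G_n)=\varepsilon\,\frac{1-m_n^2}{1+\varepsilon m_n}. \tag{2}$$

Since $E|m_{n_j}|\le1-c+o(1)$, the prior $F$ is not merging. If $c=1$ the distance tends to $\varepsilon$ along $n_j$.

Finally $G=F(\cdot\mid A_j^c)$ has $d_V(F,G)=2F(A_j)$ and $d_V(F_n,G_n)=2F_n(A_j)$. This contradicts stability. ■

## 3 Merging in finite dimensions

**Definition 4** *$\Theta$ is* doubling, *with exponent $D$, if there is a constant $C$ such that every ball of radius $R\rho$, with $R\ge1$ and $\rho>0$, can be covered by $CR^D$ sets of diameter at most $\rho$.*

On such a space the working likelihood need only have roughly the right width.

**Theorem 5** *Let $\Theta$ be doubling with exponent $D$. Suppose that for each $\eta>0$ there are $K\geq1$, $\delta\in(0,1)$ and jointly measurable events $\Omega_{n,\theta}$ with $P_\theta(\Omega_{n,\theta})\ge1-\eta$ such that, for all $n,\theta,\phi$,*

$$E_\theta\left[1_{\Omega_{n,\theta}}\frac{L_n(\phi)}{L_n(\theta)}\right]\le K\big(1+\sqrt n\,d(\theta,\phi)\big)^{-D-1}, \tag{3}$$

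$$P_\theta\left(\frac{L_n(\phi)}{L_n(\theta)}<\frac1K\right)\le\eta\quad\text{whenever }\sqrt n\,d(\theta,\phi)\le\delta. \tag{4}$$

*Then all equivalent priors merge and the model is stable.*

**Proof.** Let $B_\theta$ be the closed ball of radius $\delta/\sqrt n$ about $\theta$. It has positive mass for $F$-almost every $\theta$. By (4) and Markov's inequality, with $P_\theta$-probability at least $1-2\eta$ the likelihood ratio is at least $1/K$ on half of this mass. Hence for any measurable $u(\theta,\phi)\in[0,1]$

$$E\int u(\theta,\phi)F_n(d\phi)\le3\eta+2K^2\iint\frac{u(\theta,\phi)}{(1+\sqrt n\,d(\theta,\phi))^{D+1}}\,\frac{F(d\theta)}{F(B_\theta)}\,F(d\phi).$$

We now use a covering argument from kernel regression [7], [1]. The measure $F(d\theta)/F(B_\theta)$ gives mass at most one to any set of diameter at most $\delta/\sqrt n$. For fixed $\phi$, the shell $2^j\le1+\sqrt n\,d(\theta,\phi)<2^{j+1}$ is covered by $C(2^{j+1}/\delta)^D$ such sets. It therefore contributes $O(2^{-j})$ to the integral over $\theta$.

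Taking $u=1\{d(\theta,\phi)>\varepsilon\}$ gives consistency. Taking $u=u(\phi)$ gives

$$\bar F_nu\le3\eta+C_\eta Fu,$$

where $C_\eta$ depends on neither $n$ nor $F$. So Theorem 3(a) applies.

For stability write $F=(1+r)H$ and $G=(1-r)H$, where $H=(F+G)/2$. Then $H|r|=d_V(F,G)/2$, and (1) gives $d_V(F_n,G_n)\le4H_n|r|$. Since $F\le2H$,

$$E\,d_V(F_n,G_n)\le24\eta+4C_\eta d_V(F,G).\qquad■$$

The *power likelihood* with exponent $\alpha>0$ has $L_n(\phi)/L_n(\theta)=\Lambda(\phi)^\alpha$, where $\Lambda(\phi)$ is the true likelihood ratio of $\phi$ to $\theta$. For any dominated random sample, with the Hellinger distance $d^2(p,q)=\int(\sqrt p-\sqrt q)^2$, we have

$$1-\tfrac12nd^2(\theta,\phi)\le E_\theta\Lambda(\phi)^{1/2}\le\exp\{-\tfrac12nd^2(\theta,\phi)\}. \tag{5}$$

**Corollary 6** *Let $\Theta$ be doubling and satisfy (5). The conclusions of Theorem 5 hold for the power likelihood if $\alpha<1$. They hold for every $\alpha$ if $\sup_\phi\Lambda(\phi)$ is tight, uniformly in $n$ and $\theta$.*

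**Proof.** Since $E_\theta\Lambda\le1$, we have $P_\theta(\Lambda<1/4)\le4E_\theta(1-\Lambda^{1/2})^2\le4nd^2$. This gives (4). For $\alpha<1$, Hölder's inequality gives $E_\theta\Lambda^\alpha\le(E_\theta\Lambda^{1/2})^{2\min(\alpha,1-\alpha)}$. For $\alpha\ge1$, we have $\Lambda^\alpha\le K_0^{\alpha-1/2}\Lambda^{1/2}$ on the event $\sup\Lambda\le K_0$. Either bound gives (3). ■

## 4 Merging in infinite dimensions

### 4.1 The information defect

Let $U$ be an open ball in a translate of a separable Banach space $\mathbb E$, embedded continuously and injectively in $\Theta$.

**Definition 7** *The working likelihood is* regular *on $U$ if it is positive there and the following hold for every $\theta\in U$.*

*(i) For fixed $n$, the map $\phi\mapsto P_\phi$ is continuous in variation, and $\phi\mapsto L_n(\phi)/L_n(\theta)$ is continuous from $U$ into $L^1(P_\theta)$.*

*(ii) There are symmetric bilinear forms $J_\theta>0$ and $V_\theta\ge0$ on $\mathbb E$ with the following property. For each $h_0$, under $P^n_{\theta+h_0/\sqrt n}$,*

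$$\log\frac{L_n(\theta+h/\sqrt n)}{L_n(\theta)}\longrightarrow Z(h)+J_\theta(h,h_0)-\tfrac12J_\theta(h,h)$$

*in finite dimensional distributions, where $Z$ is centred Gaussian with covariance $V_\theta$.*

*(iii) Under the same laws, $L_n(\phi+h/\sqrt n)/L_n(\theta)\to0$ in probability for all $h$ and all $\phi\in U\setminus\{\theta\}$.*

*Its* information defect *is*

$$\Delta(\theta)=\sup\sum_{i,j}\big(V_\theta(h_i,h_j)-\delta_{ij}\big)^2,$$

*where the supremum is over finite $J_\theta$-orthonormal families.*

Here $V_\theta$ is the variance of the working score and $J_\theta$ is the expected curvature. For a true likelihood they are equal, and the defect is zero. In finite dimensions the defect is always finite.

**Theorem 8** *If the working likelihood is regular on $U$ and $\Delta(\theta)=\infty$ for all $\theta\in U$, then some non-atomic prior with compact support in $U$ is trapped.*

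**Proof.** See the Appendix. ■

### 4.2 Random samples

Let $\mu$ be a probability measure, and let $\psi\in C^2(0,\infty)$ have $\psi''>0$. For densities $p$ with respect to $\mu$, the *separable Bregman rule* uses

$$\log L_n(p)=\sum_{i=1}^n\psi'(p(X_i))-n\int\{p\psi'(p)-\psi(p)\}\,d\mu. \tag{6}$$

The choice $\psi(u)=\alpha u\log u$ gives the power likelihood. Multiples of $u^{1+\beta}$ give the density power divergence posteriors of [11].

**Lemma 9** *Let $\mathbb E$ consist of functions with $\mu$-mean zero and embed continuously in $L^\infty(\mu)$. Suppose the densities in $U$ take values in a fixed compact subset of $(0,\infty)$. Then (6) is regular on $U$, with*

$$J_p(h,h)=\int\psi''(p)h^2d\mu,\qquad V_p(h,h)=\operatorname{Var}_p\{\psi''(p)h\}.$$

**Proof.** For fixed $n$, both $\log L_n(p)$ and the sampling density are continuous in $p$, uniformly in the data. This gives (i).

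Under a density $q$, the mean of (6) is a term free of $p$ minus $nB(q,p)$, where

$$B(q,p)=\int\{\psi(q)-\psi(p)-\psi'(p)(q-p)\}\,d\mu.$$

This is positive for $p\ne q$, so Chebychev's inequality gives (iii). By Taylor's theorem

$$nB(p+h_0/\sqrt n,\;p+h/\sqrt n)\to\tfrac12J_p(h-h_0,h-h_0),$$

which gives the mean in (ii). Finally $\sqrt n\{\psi'(p+h/\sqrt n)-\psi'(p)\}\to\psi''(p)h$ uniformly, so the central limit theorem gives $Z$. ■

**Theorem 10** *Let $\Theta$ be a convex, $L^1$-closed set of probability densities with respect to a $\sigma$-finite measure on a standard Borel space. Let a random sample be analysed with the power likelihood, where $\alpha\ne1$. The following are equivalent.*

*(a) $\Theta$ spans a finite dimensional space.*

*(b) All equivalent priors on $\Theta$ merge.*

*(c) Every prior on $\Theta$ is merging.*

*(d) The model is stable.*

**Proof.** See the Appendix. ■

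**Theorem 11** *Let $\Theta$ be the set of positive $C^k$ densities on $[0,1]$, for any fixed integer $k\ge0$. Under the rule (6), every compactly supported prior is merging if and only if $L_n$ is proportional to the true likelihood.*

**Proof.** If $u\psi''(u)\equiv1$ then (6) is the true log likelihood plus a constant. Doob's consistency theorem and Theorem 3(a) then give merging.

Otherwise choose $u$ with $u\psi''(u)\ne1$, and $p_0\in\Theta$ equal to $u$ on an interval $I$. Let $\mathbb E$ consist of the mean zero $C^k$ functions vanishing off $I$. Let $U$ be a ball about $p_0$ so small that on $I$ the values of $p\psi''(p)$, $p\in U$, stay on one side of $1$ and bounded away from it. On the hyperplane $\int p\psi''(p)h=0$ we have

$$V_p(h,h)=\int\{p\psi''(p)\}\,\psi''(p)h^2.$$

So $V_p/J_p$ is bounded away from $1$ on an infinite dimensional subspace, and $\Delta(p)=\infty$. Apply Lemma 9 and Theorems 8 and 3(c). ■

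### 4.3 A wrong noise covariance

Let $Y=\theta+n^{-1/2}W$, where $\theta\in\ell^2$ and $W$ has independent standard normal coordinates. Suppose the analyst takes the covariance of $W$ to be $A^{-1}$, where $A$ is bounded, positive and boundedly invertible. Then

$$\log L_n(\phi)=n\langle A\phi,Y\rangle-\tfrac n2\langle\phi,A\phi\rangle.$$

The case $A=\alpha I$, a wrong noise variance, is the power likelihood.

**Theorem 12** *Let $\Theta$ be the unit ball of $\ell^2$. If $A-I$ is Hilbert–Schmidt then all equivalent priors merge. Otherwise some non-atomic prior is trapped, and so is not merging.*

By the Feldman–Hájek theorem, the condition says that the assumed and true noise laws are equivalent.

**Proof.** Suppose $A-I$ is Hilbert–Schmidt, and work in an eigenbasis of $A$. By Kakutani's theorem [14] the assumed noise law $Q$ is equivalent to the true one. Under $Q$ the likelihood is exact. A posterior draw $\theta'$ and $\theta$ are then exchangeable given $Y$, and both have law $F$. Each coordinate of $\theta'-\theta$ tends to zero in probability, and hence so does its norm. By Theorem 3(a), $d_V(F_n,G_n)\to0$ in $F\otimes Q$-probability. This distance is a function of $(\theta,W)$, and convergence in probability is preserved under an equivalent change of measure.

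For the converse, Definition 7 holds on the open unit ball, with $J(h,h)=\langle h,Ah\rangle$ and $V(h,h)=\|Ah\|^2$. Indeed the likelihood ratios are lognormal and (ii) is an identity. If the $h_i$ are $J$-orthonormal then the $e_i=A^{1/2}h_i$ are orthonormal, and $V(h_i,h_j)=\langle e_i,Ae_j\rangle$. So $\Delta=\|A-I\|_{HS}^2$, and Theorem 8 applies. ■

When the noise is underestimated we can dispense with convexity.

**Theorem 13** *Let $\Theta$ be any bounded Borel subset of $\ell^2$, and let $A=\alpha I$ with $\alpha>1$. The model is stable if and only if $\Theta$ is doubling.*

**Proof.** See the Appendix. ■

## 5 Examples of non-parametric priors

The priors of Theorem 8 are specially constructed. We now show that both kinds of behaviour occur among standard priors.

We shall use one calculation. If $S=\sum(u_k-1)^2<\infty$, the Hellinger affinity between $\bigotimes N(0,1)$ and $\bigotimes N(0,u_k)$ is

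$$a=\prod_k\left(1+\frac{(u_k-1)^2}{4u_k}\right)^{-1/4}\le\left(1+\frac{S}{4(1+\sqrt S)}\right)^{-1/4}. \tag{7}$$

The set on which the second density exceeds the first has probability at most $a$ under the first law, and at least $1-a$ under the second.

### 5.1 Gaussian process priors

Let $F=N(0,\Sigma)$ on a separable Hilbert space, with $\Sigma$ injective. Let $Y=T_n\theta+W$, where $T_n$ is a bounded linear map into a separable Hilbert space and $W$ is white noise. Let $s_{n1},s_{n2},\dots$ be the eigenvalues of $\Sigma^{1/2}T_n^*T_n\Sigma^{1/2}$.

**Theorem 14** *Suppose $F$ is consistent under the exact likelihood. Under the power likelihood with $\alpha\ne1$ it is still consistent, and it is merging if and only if*

$$\sup_n\sum_k\frac{s_{nk}^2}{(1+s_{nk})^4}<\infty. \tag{8}$$

*If (8) fails then $F$ is trapped.*

**Proof.** In suitable coordinates the prior makes the $\xi_k$ independent standard normals, and the data reduce to $y_k=\sqrt s\,\xi_k+W_k$, where $s=s_{nk}$. Under $F_n$ the coordinates are independent, with laws

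$$N\left(\frac{\alpha\sqrt s\,y_k}{1+\alpha s},\;\frac1{1+\alpha s}\right). \tag{9}$$

A draw $\xi_k'$ has $\operatorname{Var}(\xi_k'-\xi_k)\le C_\alpha/(1+s)$. So the covariance of $\theta'-\theta$ is at most $C_\alpha$ times the exact posterior covariance, whose trace tends to zero. This gives consistency.

Under $\bar F_n$ the coordinates are independent centred normals with variances

$$v(s)=1+\frac{\alpha(\alpha-1)s}{(1+\alpha s)^2}, \tag{10}$$

which lie between $1$ and $(3+\alpha)/4$. The sum $\sum_k(v(s_{nk})-1)^2$ is comparable with the sum in (8).

If it is bounded, so is the relative entropy $\frac12\sum(v-1-\log v)$ of $\bar F_n$ with respect to $F$. The densities $d\bar F_n/dF$ are then uniformly integrable, and $F$ is weakly calibrated. If it is unbounded, (7) shows that $F$ is trapped. Now apply Theorem 3. ■

The sum in (8) measures the number of directions in which prior and data carry comparable weight.

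Take $Y$ to be the average of $n$ independent white noise observations of $\theta$. Then $s_{nk}=n\lambda_k$, where the $\lambda_k$ are the eigenvalues of $\Sigma$. Condition (8) says that the intervals $(t,2t]$ contain boundedly many eigenvalues. Geometric decay passes this test. Polynomial decay fails it, and the failure is not confined to a subsequence.

**Theorem 15** *In this model let $\lambda_k\asymp k^{-\gamma}$ with $\gamma>1$, as for Brownian motion on $[0,1]$. Let $\varepsilon\in(0,1)$.*

*(a) There is a single prior $G$, with $dG/dF=1\pm\varepsilon$, such that for every $\alpha\neq1$*

$$d_V(F_n,G_n)\to\varepsilon=d_V(F,G)\quad\text{almost surely.}$$

*(b) For each $\alpha\ne1$ there is a function $\tau$ with values in $[0,1]$, Lipschitz with constant $2$ in the Cameron–Martin norm, such that $G\propto(1+\varepsilon\tau)F$ does not merge with $F$.*

**Proof.** See the Appendix. ■

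At $\alpha=1$ the limit in (a) is zero, by [5]. Part (b) shows that smoothness along the Cameron–Martin directions cannot replace the smoothness condition of [22].

### 5.2 The Dirichlet process

Let $F$ be the Dirichlet process with parameter $MH$, where $M>0$ and $H$ is a non-atomic probability on a Polish space. The model is undominated, so we specify its power posterior directly: $F_n$ is the Dirichlet process with parameter $MH+\alpha\sum_{i\le n}\delta_{X_i}$. On every finite partition this is the power posterior for the multinomial counts. For $G\propto rF$ we set $G_n\propto rF_n$, as before.

**Theorem 16** *The Dirichlet process is merging for every $\alpha>0$.*

**Proof.** See the Appendix. ■

The reason is the one suggested by (8). Prior and data carry comparable weight only for atoms of size about $1/n$, and the number of these stays bounded in probability.

### 5.3 Discussion

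Smith observed that for smooth parametric priors the validity of the model and robustness to the prior can be examined separately. Theorem 5 shows that in finite dimensions, on average over the prior, this remains true without smoothness for working likelihoods that locate the parameter correctly. In the infinite dimensional models of Section 4 the two questions cannot be separated. Requiring all equivalent priors to merge forces the likelihood to be exact in Theorems 10 and 11, and equivalent to the exact one in Theorem 12.

The results have limits. The positive ones give convergence in probability, not almost sure convergence. The negative ones leave the theorems of [22] intact, since a consistent prior merges with any prior whose log ratio to it is bounded and continuous in the metric of consistency. We have shown that a finite information defect is sufficient only in white noise. We have not characterised the non-convex stable models when $\alpha<1$.

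## 6 Appendix

### Proof of Theorem 8

*One step.* Fix $\theta\in U$ and $\eta>0$. Choose a finite $J_\theta$-orthonormal family with a large defect, and rotate it so that $V_\theta$ is diagonal with entries $v_i$. Then $\sum(v_i-1)^2$ is as large as we please. In these coordinates the limiting likelihood in Definition 7(ii) is proportional to $\exp(-|y-h|^2/2)$, where $y=h_0+Z$ and the $Z_i\sim N(0,v_i)$ are independent.

Give $h_0$ the prior $N(0,I)$. The posterior is $N(y/2,I/2)$, so the mean posterior is $\bigotimes N(0,1+(v_i-1)/4)$. By (7) there is a set $S_\theta$, bounded by a quadric, with prior mass less than $\eta$ and mean posterior mass greater than $1-\eta$.

Now let finitely supported priors converge weakly to $N(0,I)$. The boundary of $S_\theta$ is null, so its prior mass converges, and its posterior mass converges locally uniformly in $y$. Both inequalities therefore hold for some finitely supported prior $\nu_\theta$ whose atoms have mass at most $1/2$.

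*Iteration.* We construct finitely supported priors $F^j$ and radii $\varepsilon_j$ such that the closed $\varepsilon_j$-balls about the atoms of $F^j$ are disjoint and lie in $U$. Start with a point mass $F^0$.

Given $F^{j-1}$, take $\eta=2^{-j}$ and replace each atom $\theta$ by the law of $\theta+h/\sqrt n$, where $h\sim\nu_\theta$. Call a new atom *marked* if $h\in S_\theta$. The marked atoms have total prior mass less than $2^{-j}$.

Consider the posterior at this same sample size $n$, as $n\to\infty$. By (iii) it neglects atoms whose parent differs from that of the true atom. By (ii) it converges in law, on the remaining atoms, to the posterior of the first step. So for a large $n=n_j$ the marked atoms have mean posterior mass greater than $1-2^{-j}$, and each new atom lies within $\varepsilon_{j-1}/2$ of its parent. This defines $F^j$.

Choose $\varepsilon_j<\varepsilon_{j-1}/2$ so that the new balls are disjoint, and let $A_j$ be the union of the balls about marked atoms. We claim that for small enough $\varepsilon_j$

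$$F(A_j)<2^{-j},\qquad\bar F_{n_j}(A_j)>1-2^{-j} \tag{11}$$

for every prior $F$ that gives each ball the mass $F^j$ gives its centre. To see this, suppose the true parameter lies in the ball with centre $\theta$. By (i), replacing its sampling law by $P_\theta$ costs $o(1)$ in variation as $\varepsilon_j\to0$. Also by (i), the average of $L_{n_j}/L_{n_j}(\theta)$ over any ball differs from its value at the centre by $o(1)$ in $L^1(P_\theta)$. Both estimates are uniform in $F$, and there are finitely many balls. This proves the claim.

The balls are nested, so the $F^j$ converge to a prior $F$ on a compact subset of $U$ that satisfies (11) for every $j$. Each ball at stage $j$ has mass at most $2^{-j}$, so $F$ is non-atomic. ■

### Proof of Theorem 10

*Finite dimension.* Let $\Theta$ have affine dimension $k$, and choose versions of the densities that are affine in the parameter. Let vol be Lebesgue measure on the affine hull, and let $B(p,\rho)$ be a Hellinger ball in $\Theta$.

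Since $d^2(p,\cdot)$ is convex, shrinking $B(p,R\rho)$ towards $p$ by the factor $R^{-2}$ maps it into $B(p,\rho)$. Hence balls have positive volume, and

$$\operatorname{vol}B(p,R\rho)\le R^{2k}\operatorname{vol}B(p,\rho),\qquad R\ge1. \tag{12}$$

The usual packing argument shows that $\Theta$ is doubling.

It remains to prove that $\sup\Lambda$ is tight. Let $p$ be the true density and $B=B(p,\delta/\sqrt n)$. By the proof of Corollary 6 and Markov's inequality, with probability at least $1-8\delta^2$ the set $B'=\{q\in B:\Lambda(q)\ge1/4\}$ has at least half the volume of $B$.

For any $q^*\in\Theta$ and $q\in B'$, the arithmetic–geometric mean inequality gives $\Lambda((q^*+q)/2)\ge\Lambda(q^*)^{1/2}/2$. Integrating over these midpoints,

$$\int_\Theta\Lambda^{1/2}d\operatorname{vol}\ \ge\ 2^{-k-3/2}\operatorname{vol}(B)\,\sup_{q^*}\Lambda(q^*)^{1/4}.$$

By (5) and (12) the left side has expectation at most $C(k,\delta)\operatorname{vol}(B)$. So $\sup\Lambda$ is uniformly tight, and Corollary 6 gives (b), (c) and (d).

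*Infinite dimension.* Choose linearly independent $q_1,q_2,\dots\in\Theta$. Let $p_0=\sum2^{-k}q_k\in\Theta$, and let $\mu$ be the corresponding probability measure. For $t\in\ell^1$ set

$$h_t=\tfrac12\sum_kt_k2^{-k}(q_k/p_0-1),$$

so that $\|h_t\|_\infty\le\|t\|_1/2$. Let $\mathbb E$ be the space of these functions, with the quotient norm from $\ell^1$. It is an infinite dimensional separable Banach space.

With $s=\sum t_k2^{-k-1}$ we have

$$p_0(1+h_t)=\sum_k2^{-k}(1-s+t_k/2)\,q_k.$$

For $\|t\|_1<1$ this is a mixture of the $q_k$, and so lies in $\Theta$. Lemma 9 applies to $U=\{1+h:\|h\|_{\mathbb E}<1\}$ with $\psi(u)=\alpha u\log u$. It gives $V_p=\alpha J_p$, so $\Delta\equiv\infty$. By Theorems 8 and 3(c), each of (b), (c) and (d) fails. ■

### Proof of Theorem 13

*Sufficiency.* Here

$$\log\Lambda(\phi)=\sqrt n\langle W,\phi-\theta\rangle-\tfrac n2\|\phi-\theta\|^2,$$

and (5) holds with $d=\|\phi-\theta\|/2$. If $\Theta$ is doubling, Dudley's entropy bound [9] shows that the expected supremum of the first term over $\sqrt n\|\phi-\theta\|\le2^j$ is at most $C2^j$. Markov's inequality on each shell gives

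$$P_\theta(\sup\log\Lambda>K)\le\frac CK+\sum_{j\ge1}\frac{C2^j}{K+4^{j-1}/2}.$$

This tends to zero as $K\to\infty$, and Corollary 6 applies.

*Necessity.* If $\Theta$ is not doubling, it contains arbitrarily large finite sets whose mutual distances lie within a factor $4$ of each other. By Ramsey's theorem the factor can be made arbitrarily close to $1$.

Since $\Theta$ is bounded, for any $t_0$ we can choose integers $n$ so that half the squared distances, multiplied by $n$, converge along a subsequence to some $t\ge t_0$. The joint law of the likelihood ratios on a finite set depends continuously on these rescaled distances. It is therefore enough to violate stability on the vertices $\sqrt t\,e_i$ of a regular simplex, where $t$ and the number of vertices are as large as we wish.

The working likelihood of vertex $i$ is proportional to $\exp(\alpha\sqrt t\,Y_i)$, where $Y_i=W_i+\sqrt t\,1\{i\text{ is true}\}$. Let $F$ be uniform on $m=\lceil e^{t/2}\rceil$ vertices, and let $F'$ be uniform on $m'$ others. The true vertex is drawn from $F$. As $m'\to\infty$, the law of large numbers gives $\int L\,dF'\to e^{\alpha^2t/2}$. Since $\alpha>1$,

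$$\int L\,dF\le\frac1m\Big(\sum_{i\le m}e^{\sqrt t\,Y_i}\Big)^\alpha\le\exp\{(\alpha-\tfrac12)t+O_P(\sqrt t)\}.$$

Here the true vertex contributes $e^{t+O_P(\sqrt t)}$ to the sum, and the others have total mean at most $e^t$.

The two exponents differ by $(\alpha-1)^2t/2+O_P(\sqrt t)$. So for any $\eta>0$ the prior $G=(1-\eta)F+\eta F'$ has $d_V(F,G)=2\eta$, while the expected distance between the posteriors can be made arbitrarily close to $2$. ■

### Proof of Theorem 15

Let $\xi_k=\theta_k/\sqrt{\lambda_k}$. Define the blocks $I_j=\{k:2^j\le k<2^{j+1}\}$, and let $j_n=\lfloor\gamma^{-1}\log_2n\rfloor$. Under $\bar F_n$ the $\xi_k$ are independent $N(0,v_k)$, where $v_k=v(n\lambda_k)$. By (10) the numbers $v_k-1$ all have the same sign, and

$$|v_k-1|\ge c\ \text{ on }I_{j_n},\qquad|v_k-1|\le C2^{-\gamma|j-j_n|}\ \text{ on }I_j. \tag{13}$$

(a) Call $j\ge1$ *atypical* if $|2^{-j}\sum_{k\in I_j}\xi_k^2-1|>1/j$. Let $N$ be the last atypical index, with $N=0$ if there is no last one. Put

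$$\sigma=\operatorname{sign}\xi_{8^N},\qquad G=(1+\varepsilon\sigma)F.$$

By symmetry $F\sigma=0$, and $G$ does not depend on $\alpha$. By (2) it suffices to show that $F_n\sigma\to0$ almost surely.

Under $\bar F_n$, the average of $\xi_k^2$ over $I_j$ deviates from its mean by more than $x\le1$ with probability at most $2\exp(-c2^jx^2)$. By (13), outside a set of $\bar F_n$-probability $O(\exp(-n^{c}))$, the index $j_n$ is atypical and no $j\ge2j_n$ is. These probabilities are summable, so the $F_n$-mass of the exceptional set tends to zero almost surely.

Off that set $\sigma$ equals $\sigma_n=\operatorname{sign}\xi_{8^{N_n}}$, where $N_n$ is the last atypical index in $[j_n,2j_n)$, or $j_n$ if there is none. The index $N_n$ depends only on coordinates below $4^{j_n}$, and $F_n$ is a product measure. Hence

$$|F_n\sigma_n|\le\sum_{j\ge j_n}|F_n\operatorname{sign}\xi_{8^j}|.$$

For a normal variable, the absolute value of the expected sign is at most that of the mean divided by the standard deviation. So by (9) the $j$th term has second moment at most $Cn\lambda_{8^j}\le Cn8^{-\gamma j}$. Summing the $L^2$ norms gives $E(F_n\sigma_n)^2\le Cn^{-2}$. This is summable, and (a) follows.

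(b) Let $\kappa(x)=\min\{1,\max(0,x)\}$ and $\mathcal J=\{4^m:m\ge m_0\}$. Set

$$\chi_j=\kappa\Big(\big|\,\|\xi_{I_j}\|-2^{j/2}\big|-j\Big),\qquad\tau=\sup_{j\in\mathcal J}\chi_j\,\kappa(\xi_{8^j}).$$

This function is Lipschitz with constant $2$ for the $\ell^2$ norm of $\xi$, which is the Cameron–Martin norm.

Let $n\to\infty$ with $j_n\in\mathcal J$. By (13), $\bar F_n(\chi_{j_n}=1)\to1$. For every other $j\in\mathcal J$, (13) shows that $2^{j/2}|v_k-1|$ is bounded on $I_j$. Gaussian concentration then gives $\bar F_n(\chi_j>0)\le Ce^{-cj^2}$. So for large $m_0$ we have $\tau=\kappa(\xi_{8^{j_n}})$ with $\bar F_n$-probability at least $0.99-o(1)$.

By (9) the posterior of $\xi_{8^{j_n}}$ tends to the law of a standard normal $Z$. Therefore

$$\liminf E\,F_n|\tau-F_n\tau|\ \ge\ E|\kappa(Z)-E\kappa(Z)|-0.02.$$

The first term on the right exceeds $0.3$, and (1) completes the proof. ■

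### Proof of Theorem 16

For a bounded test function $u$, the $F_n$-mean of $\int u\,d\theta$ is within $O(1/n)$ of the sample average, and its variance is $O(1/n)$. So $F$ is consistent in the weak topology. The proof that consistency and weak calibration imply merging did not use $F_n\ll F$. It therefore suffices to prove weak calibration.

*Representation.* List the distinct observations in order of appearance, with multiplicities $n_1,\dots,n_K$. Put $R_j=n-\sum_{i<j}n_i$. A draw from $F_n$ can be written as

$$\sum_{j\ge1}V_j\prod_{i<j}(1-V_i)\,\delta_{X_j^*}.$$

Given the data the $V_j$ are independent. For $j\le K$, $V_j\sim\mathrm{Beta}(\alpha n_j,M+\alpha R_{j+1})$ and $X_j^*$ is the $j$th distinct observation. For $j>K$, $V_j\sim\mathrm{Beta}(1,M)$ and $X_j^*$ is a fresh draw from $H$. Under $P$ the $X_j^*$ are independent with law $H$, and are independent of the $V_j$. If all the $V_j$ were independent $\mathrm{Beta}(1,M)$, the sum would have law $F$ [21].

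The multiplicities follow the Ewens sampling formula, and we use two standard consequences of its Feller coupling [2]. First, $(R_j)$ is a Markov chain with

$$P(n_j=k\mid R_j=R)=w_k=\frac{M\,\Gamma(R)\,\Gamma(M+R-k)}{\Gamma(R-k+1)\,\Gamma(M+R)},\qquad1\le k\le R.$$

Secondly, it visits a given $R<n$ with probability $M/(M+R)$.

Given $R_j=R\ge1$ and the earlier steps, $V_j$ has density $\sum_kw_kb_k$, where $b_k$ is the $\mathrm{Beta}(\alpha k,M+\alpha(R-k))$ density. Write this density as $m_Rb$, where $b(v)=M(1-v)^{M-1}$.

*One step.* We claim that for some $c>0$

$$e_R:=\int|m_R-1|\,b\,dv=O(R^{-c}). \tag{14}$$

Let $\min(v,1-v)\ge R^{-0.01}$, and consider those $u=k/R$ with $|u-v|\le R^{-0.45}$. Stirling's formula gives, with uniform relative error $O(R^{-c})$,

$$w_k\simeq\frac{b(v)}R,\qquad b_k(v)\simeq\left(\frac{\alpha R}{2\pi v(1-v)}\right)^{1/2}e^{-\alpha R\,\mathrm{kl}(u,v)},$$

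where kl is the Bernoulli relative entropy. In this range

$$R\,\mathrm{kl}(u,v)=\frac{R(u-v)^2}{2v(1-v)}+O(R^{-0.33}).$$

So the sum of $w_kb_k(v)/b(v)$ over these $k$ is, up to the same relative error, a Riemann sum for a normal density. It is at least $1-O(R^{-c})$. The excluded values of $v$ have $b$-mass $O(R^{-c})$. Since $e_R=2\int(1-m_R)_+b\,dv$, this proves (14).

*All steps.* Define a second law $Q$ for the sequence $(V_j,n_j)$. At each step draw $V_j$ from $b$, and then draw $n_j$ from its $P$-conditional law given $(R_j,V_j)$. Under $Q$ the $V_j$ are independent $\mathrm{Beta}(1,M)$. The density of $P$ with respect to $Q$ is $Z_n=\prod_{j\le K}m_{R_j}(V_j)$. Hence for every $z>0$

$$\bar F_n(A)\le P(Z_n>z)+zF(A),$$

and it remains to show that $Z_n$ is tight under $P$.

For $m\ge1$ we have $m\min(1,\log m)\le2(m-1)$. Thus for any threshold $\bar R$

$$E\sum_{j:R_j>\bar R}\min\{1,\log^+m_{R_j}(V_j)\}\le\sup_{R>\bar R}e_R+\sum_{R>\bar R}\frac{Me_R}{M+R}.$$

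The first term accounts for the initial state $R_1=n$. By (14) the right side tends to zero as $\bar R\to\infty$, uniformly in $n$. So with probability close to one, the factors of $Z_n$ with $R_j>\bar R$ have product at most $e$. There are at most $\bar R$ other factors, and each has one of finitely many conditional laws. Therefore $Z_n$ is tight. ■
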